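\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb R}
\newcommand\ops{\mathcal X}
\newcommand\bal{\mathcal B}
\newcommand\df[1]{\textbf{#1}}
\newcommand\better{\!>\!}
\newcommand\aprbar{\,|\,}
\newcommand\CT{\textup{(CT)}}
\newcommand\NT{\textup{(NT$_M$)}}
\DeclareMathOperator\sgn{sign}

\begin{document}

\begin{center}
\hrule
\vskip7mm
{\large\bfseries NARROW TIES AND LINEAR UTILITIES.\\[3pt]
AN EXISTENCE THEOREM FOR VOTING\\[3pt]
ON REVERSIBLE AGENDAS\par}
\medskip
Claude. Autonomous unpublished manuscript
\vskip7mm
\hrule
\end{center}

\begin{abstract}
A voting method should not jump from a decision to the opposite one without
going through a tie. Nor should a tie withstand a large number of new voters
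who agree on how to break it. We determine when both demands can be met by
logically consistent verdicts. The setting is a finite agenda of yes-or-no
issues which is reversible, meaning that the opposite of an admissible opinion
is admissible, with ballots that may express indifferences.
Approval-preferential voting is the basic case. We ask that no single voter can
reverse a decision, and that every group with at least $M$ supporters and no
opponents breaks a tie in its favour. Such a method is shown to exist if and
only if the admissible opinions are the sign patterns of a linear space of
utilities in which every ballot can be given nonzero intensities between $1$
and~$M$. A scoring method then suffices. Neither independence nor reinforcement
is assumed. For ballots without indifferences the same theorem holds on
reversible agendas in general position, though not on all reversible agendas.
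With $m$ proposals and a default option the least possible $M$ is~$m$. For
separable preferences about three amendments no $M$ will do. Deciding whether
some $M$ will do is as hard as the existential theory of the reals.
\end{abstract}

\setcounter{section}{-1}
\section{Introduction}

An assembly of 100 people votes on two proposals $a$ and $b$. Each member ranks
them and draws a bar after the ones that he or she approves. The ballots are
\begin{equation}
\label{eq:ex}
40:~a\better b\aprbar,\qquad 20:~b\aprbar a,\qquad 40:~\aprbar a\better b.
\end{equation}
Is $a$ approved? Sixty members say that it is not. On the other hand, eighty
prefer it to $b$, which is approved by sixty. The path-revised approval of
\citet{prac} values this indirect argument by its weaker premise, so it
declares a tie at 60 against 60.

Now twenty latecomers arrive, and all of them vote $a\aprbar b$. One would
expect them to settle the matter. But the direct support for $a$ only rises to
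60, and the weaker premise of the indirect argument is untouched. The tie
remains. If all the figures are multiplied by ten thousand, the tie withstands
200\,000 unanimous newcomers.

Ties cannot simply be abolished. As those authors argue, a method that moves
from one result to another should admit both somewhere on the way. In their
phrase, changes imply ties. So the question is \emph{how narrow the ties can be
made}. It concerns more than plain rankings with a bar. Proposals may be
packages of amendments, or they may be related in other ways, and the path
heuristic itself is part of a general method for logically constrained issues
\citep{dp}.

In this article we answer that question for all reversible agendas, when
ballots may express indifferences. Ties of bounded width are possible exactly
when the admissible opinions form a linear utility model, and the least
possible width is then attained by adding up scores. Linear conclusions of this
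kind are usually drawn from an axiom about merging arbitrary electorates, which
provides convexity. Our two conditions provide none. The linear structure is
found instead by looking at very large electorates and differentiating the set
of those that are tied on every issue.

Section~1 introduces the requirements and reviews the existing methods and
results. Section~2 states the theorems and applies them to several examples.
The proofs are collected in Appendix~A.

As for a vote on two proposals like \eqref{eq:ex}, we shall see in
\S\,\ref{ssec:examples} that there is a method whose ties always yield to two
voters, and none whose ties always yield to one.

\section{Three requirements and the existing methods}

\subsection{Approvals and preferences as logically constrained issues}

An \df{agenda} consists of a finite nonempty set $E$ of issues and a nonempty
set $\ops\subseteq\{+,-\}^E$ of admissible \df{opinions}. It is \df{reversible}
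when $X\in\ops$ implies $-X\in\ops$. \emph{All agendas in this article are
reversible.}

In approval-preferential voting, approval is read as preference over a default
option~$0$. The issues are the comparisons between two options, the default one
included, and the opinions are the strict rankings. Any restricted family of
rankings that is closed under reversal gives another agenda.

A vector of $\{+,0,-\}^E$ is \df{consistent} when some opinion agrees with all
its nonzero entries. Consistency of the collective verdict is our first
requirement. For unrestricted rankings it only forbids cycles.

\subsection{Ballots with indifferences}

For two sign vectors $Y$ and $Y'$, let $Y\circ Y'$ be the result of replacing
the zeros of $Y$ by the corresponding entries of $Y'$. A \df{ballot} is a sign
vector $Y$ whose indifferences can be resolved according to any opinion:
\begin{equation}
\label{eq:ballot}
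Y\circ X\in\ops\qquad\text{for all }X\in\ops.
\end{equation}
For unrestricted rankings, the ballots are the rankings with ties
(Lemma~\ref{lem:ballots}). The definition is borrowed from Mandel's description
of the covectors of an oriented matroid \citep[Thm.\,4.2.13]{om}.

The set $\bal$ of ballots contains $0$ and is closed under reversal and under
the operation~$\circ$. The ballots without zeros, that we call \df{strict}, are
exactly the opinions.

A \df{profile} $U$ gives the number $U_Y$ of voters who cast each ballot $Y$.
We also call it a \df{group} when it is being added to another profile. The
profile formed by a single ballot $Y$ is written $[Y]$. A \df{method} assigns to
every profile a consistent \df{verdict} $F(U)\in\{+,0,-\}^E$, with $F(0)=0$ for
the empty electorate. Issue $e$ is \df{tied} when $F_e(U)=0$.

\subsection{Changes imply ties, one voter at a time}

\citet[\S\,1.7]{prac} formulate their principle as upper semicontinuity, with
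the profile varying continuously. For actual electorates it has the following
direct counterpart.

\begin{description}
\item[\CT] One more voter cannot reverse a decision:
$F_e(U+[Y])\,F_e(U)\ge0$ for all $U$, $Y$ and $e$.
\end{description}

\noindent
A related condition, that no single voter overrides the others, appears in the
characterization of approval voting by \citet{cg}. Continuous profiles will be
taken up in Theorem~\ref{thm:continuous}.

\subsection{How many voters should a tie withstand?}

Given an issue $e$ and an answer $\sigma\in\{+,-\}$, a voter with ballot $Y$ is
a \df{supporter} if $Y_e=\sigma$, an \df{opponent} if $Y_e=-\sigma$, and
\df{indifferent} otherwise. Let $M$ be a positive integer.

\begin{description}
\item[\NT] If $F_e(U)=0$, and the group $G$ contains at least $M$ supporters of
$\sigma$ and no opponents, then $F_e(U+G)=\sigma$.
\end{description}

\noindent
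We say that a method has \df{narrow ties} when it satisfies \NT\ for some $M$.
This number may depend on the agenda in any way, but not on the size of the
electorate. As in the strong Pareto condition, the group may contain any number
of indifferent voters.

For $M=1$ this is a variable-electorate form of the positive responsiveness of
\citet{may}. It is also akin to the resolvability of \citet{tideman} and the
$n$-voter resolvability of \citet{holliday}. Those two conditions ask for
\emph{some} small group that breaks a tie between winners. Ours says
\emph{which} groups break a tie on each issue.

The anonymity implicit in our notion of profile costs nothing. Suppose that a
method for named voters, drawn from an infinite population, satisfies both
conditions. Reserve a separate infinite queue of voters for each ballot $Y$,
and let $U$ stand for the first $U_Y$ voters of each queue. This gives a method
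in our sense that satisfies them too.

\subsection{Any two requirements can be met}

\textsl{Issue-by-issue majority} satisfies \CT\ and (NT$_1$), but its verdicts
need not be consistent. In \eqref{eq:ex} it produces the cycle
$a\better b\better 0\better a$.

The \textsl{path revision} of \citet{dp}, which extends the method of
\citet{schulze} to arbitrary agendas, is always consistent. If indifferent
voters are counted on neither side, a new voter raises each revised score by
$0$ or~$1$, so \CT\ holds. As we saw, its ties need not be narrow.

One can also apply \textsl{successive criteria}. List the nonzero ballots in
opposite pairs $\pm Y^1,\pm Y^2,\dots$, let $\sigma_i$ be the sign of
$U_{Y^i}-U_{-Y^i}$, and adopt the verdict
$\sigma_1Y^1\circ\sigma_2Y^2\circ\cdots$. This is a ballot, so it is consistent.
An issue is tied only when all the pairs that speak about it are balanced, so
(NT$_1$) holds. However, one voter can reverse a decision.

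\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|c|c|c|c|}
 & Agendas & Consistent & \CT & Narrow ties\\ \hline
\textsl{Issue-by-issue majority} & all & $\times$ & $\surd$ & $\surd$\\ \hline
\textsl{Path revision} & all & $\surd$ & $\surd$ & $\times$\\ \hline
\textsl{Successive criteria} & all & $\surd$ & $\times$ & $\surd$\\ \hline
\textsl{Scoring} (\S\,\ref{ssec:scoring}) & linear & $\surd$ & $\surd$ & $\surd$\\ \hline
\end{tabular}
\caption{The three requirements on reversible agendas.}
\label{table}
\end{table}

\subsection{Earlier existence and representation theorems}

The agendas that admit a satisfactory method are well understood when each
issue must be decided independently of the others \citep{np,dh}. We do not ask
for independence. For continuous spaces of preferences, \citet{ch} showed,
under mild regularity assumptions, that continuous, anonymous and unanimous
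aggregation is possible for all electorates exactly when the space is
contractible. Our obstruction is finer than a topological one, since it
distinguishes straight lines from pseudolines.

The closest results are the characterizations of scoring methods by
\citet{smith}, \citet{young} and \citet{myerson}, and the representation theorem
of \citet{gs}. All of them assume reinforcement: a conclusion reached by two
separate electorates is reached by their union. The profiles with a given
outcome then form a convex set, and the scores come from a separating
hyperplane. Conditions \CT\ and \NT\ speak only of one additional voter, or of
a group without internal disagreement on the issue, and they allow curved
boundaries between outcomes.

Obtaining linear structure by rescaling and differentiating is a familiar idea
in the nonlinear geometry of Banach spaces \citep[Chs.\,7 and 10]{bl}. We do not
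know of an earlier use of it for the present kind of problem.

\section{The existence theorem}

\subsection{Linear agendas and scoring methods}
\label{ssec:scoring}

An agenda is \df{linear} when there is a linear subspace $L\subseteq\R^E$ such
that
\begin{equation}
\label{eq:linear}
\ops=\{\,\sgn u\mid u\in L,\ u_e\neq0\text{ for all }e\,\}.
\end{equation}
One can think of $u_e$ as the gain in utility from answering $+$ rather than $-$
on issue~$e$. Unrestricted rankings form a linear agenda, where $L$ consists of
the vectors of utility differences. So do the additive preferences over
packages, and the expected-utility preferences over finitely many lotteries.

A \df{system of intensities} consists of such a space $L$ together with a vector
$u^Y\in L$ for each permitted ballot $Y$, such that $\sgn u^Y=Y$. It has
\df{spread at most $M$} when
\begin{equation}
\label{eq:spread}
1\le|u^Y_e|\le M\qquad\text{whenever }Y_e\neq0.
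\end{equation}
Every linear agenda has such a system for $M$ large enough
(Lemma~\ref{lem:ballots}). The associated \df{scoring method} computes
$S(U)=\sum_YU_Y\,u^Y$ and puts
\begin{equation}
\label{eq:scoring}
F_e(U)=\begin{cases}
+&\text{if }S_e(U)>M/2,\\
\,0&\text{if }-M/2<S_e(U)\le M/2,\\
-&\text{if }S_e(U)\le-M/2.
\end{cases}
\end{equation}

\subsection{Results}

Our main result says that the last row of Table~\ref{table} cannot be improved,
either in the agendas that it covers or in the width of its ties.

\begin{theorem}[proof in \S\,\ref{ssec:suff}--\ref{ssec:main}]
\label{thm:main}
Consider a reversible agenda where all ballots \eqref{eq:ballot} are permitted,
and a positive integer $M$. A method satisfying \CT\ and \NT\ exists if and only
if the agenda is linear and has a system of intensities of spread at most~$M$.
In that case the scoring method \eqref{eq:scoring} is such a method.
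\end{theorem}

The proof also gives information about each individual method. Against a
suitable background of other voters, it weighs large groups by adding up scores.

\begin{theorem}[proof in \S\,\ref{ssec:local}]
\label{thm:local}
In the setting of Theorem~\ref{thm:main}, let $F$ satisfy \CT\ and \NT. There is
a system of intensities with the following property. For any groups
$G^1,\dots,G^k$ there exist a profile $U$ and a positive integer $n$ such that
$F_e(U+nG^i)=\sgn S_e(G^i)$ whenever $S_e(G^i)\neq0$.
\end{theorem}

One might suspect that linearity is due only to the indifferent voters. It is
not so. Let us call a reversible agenda \df{generic of rank $r$}, where
$1\le r<|E|$, when every minimal inconsistent set of answers involves exactly
$r+1$ issues, and every $r+1$ issues carry exactly one such set up to reversal.
This is the logical structure of hyperplanes in general position through the
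origin of $\R^r$, and more generally of any uniform oriented matroid of rank~$r$.

\begin{theorem}[proof in \S\,\ref{ssec:strict}--\ref{ssec:pappus}]
\label{thm:strict}
Suppose that only strict ballots are permitted. Then the conclusion of
Theorem~\ref{thm:main} holds for every generic agenda. On the other hand, there
is a reversible agenda, neither generic nor linear, that admits a method for
strict ballots with \CT\ and narrow ties.
\end{theorem}

Finally, let profiles vary continuously, as in \citet{prac}. A \df{continuous
method} assigns a consistent verdict $\Phi(U)$ to every vector $U\ge0$ of real
masses of voters, in such a way that
\begin{enumerate}
\item[(i)] $\Phi(0)=0$;
\item[(ii)] the sets $\{\Phi_e=+\}$ and $\{\Phi_e=-\}$ are relatively open;
\item[(iii)] any group with a positive mass of supporters and no opponents
breaks a tie in its favour.
\end{enumerate}
Condition (ii) is upper semicontinuity, expressed in terms of verdicts. The
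method is \df{semialgebraic} when these sets are described by finitely many
polynomial equations and inequalities. This holds whenever the verdict is
computed by a bounded number of arithmetic operations and comparisons.

\begin{theorem}[proof in \S\,\ref{ssec:semialg}]
\label{thm:continuous}
A reversible agenda, with all ballots permitted, admits a semialgebraic
continuous method if and only if it is linear.
\end{theorem}

\subsection{Examples}
\label{ssec:examples}

Unless otherwise stated, all ballots are permitted and methods are required to
satisfy \CT.

\paragraph{Ordinary approval-preferential voting.}
With $m$ proposals and a default option, \emph{the least possible $M$ is $m$}.
Numbering the levels of each ballot by consecutive integers gives intensities
of spread at most $m$. For the converse, let $m\ge2$, and let $e_0,\dots,e_m$ be
the comparisons along a cycle through all the options. They cannot all be
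positive, so by Gordan's theorem any space $L$ in \eqref{eq:linear} satisfies a
nontrivial relation $\sum_i\lambda_iu_{e_i}=0$ with $\lambda_i\ge0$. Let
$\lambda_i$ be the least coefficient. The ranking that violates only $e_i$ gives
$M\lambda_i\ge\sum_{j\neq i}\lambda_j$. Hence $\lambda_i>0$ and $M\ge m$.

\paragraph{Packages of amendments.}
Let the options be the eight packages that can be made of three amendments
$a,b,c$, the empty one being the default. If opinions come from additive
utilities, narrow ties are possible. Suppose instead that opinions are only
required to be \emph{separable}: adding an amendment improves a package exactly
when that amendment is approved by itself. Then \emph{no method has narrow ties}.

In fact, assume \eqref{eq:linear}, and consider the open convex cone of $L$ where
$b\better c$ and $ac\better ab$. For opinions of this kind, $a\better0$ implies
$ab\better b\better c$, whereas $0\better a$ implies $c\better ac\better ab$.
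Both cases occur, as is shown by the separable rankings
\begin{gather*}
abc\better ac\better ab\better bc\better a\better b\better c\better 0,\\
bc\better b\better c\better 0\better abc\better ac\better ab\better a.
\end{gather*}
So the coordinates for $a\better0$ and $ab\better c$ change sign together inside
that cone, which makes them positively proportional on $L$. This is absurd,
since one can approve $a$ and still prefer $c$ to $ab$.

\paragraph{Pseudolines.}
A simple arrangement of at least four projective pseudolines, drawn on the
sphere, defines a generic agenda of rank~3. There is an issue for each curve and
an opinion for each region. The agenda is linear exactly when the arrangement
can be stretched into straight lines \citep[Chs.\,4 and 6]{om}. The
nonstretchable arrangement of \citet{ringel} therefore gives nine issues with 74
opinions for which narrow ties are impossible, even with strict ballots. Yet
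they become possible as soon as any one issue is dropped, because eight
pseudolines can always be stretched \citep{gp}.

Stretchability of simple arrangements is complete for the existential theory of
the reals \citep{mnev,shor}. So it is at least as hard to decide whether an
agenda, given by the list of its opinions, admits narrow ties. This holds both
with and without indifferences.

\paragraph{Bounded but enormous ties.}
The device of repeated squaring \citep[as in][]{gps} gives linear agendas with
$3k+10$ issues where every method needs $M\ge2^{2^{k-1}}$. Put $c_j=2^{2^j}$, and
take as issues the signs of the following forms on~$\R^3$:
\begin{gather*}
x,\quad y,\quad z,\quad x-y,\quad y-z,\quad x-z,\quad x+y-2z,\\
x-c_jy,\quad y-c_jz,\quad x-c_jz\qquad(0\le j\le k).
\end{gather*}
By Lemma~\ref{lem:ballots}, any space $L$ that represents this agenda has the
same sign vectors, and hence the same dependent sets of coordinates. Up to a
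change of variables and a factor for each issue, the first six forms are then as
shown. The dependent triples force the second row to have the displayed shape,
with constants that satisfy $c_{j+1}=c_j^2$. The seventh form lies in the spans
of $\{x-c_0z,\,y\}$, of $\{y-c_0z,\,x\}$ and of $\{x-z,\,y-z\}$, which forces
$c_0=2$. Now consider the ballots of the points $(1,1,0)$ and $(c_k,1,0)$. Their
ratios of intensities between the first two issues differ by the factor $c_k$,
and both lie in $[1/M,M]$. Thus $M^2\ge c_k$.

\section{Concluding remarks}

The principle that changes imply ties can be honoured on any agenda, as the path
revision shows. It becomes restrictive when ties are also required to be narrow.
On reversible agendas with indifferences, the two demands together amount to a
linear utility model, and nothing is then gained, as far as the width of ties is
concerned, by going beyond scoring methods. On the other reversible agendas,
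arbitrarily wide ties are common to all the consistent methods that honour the
principle.

Our results are about verdicts on all the issues. They do not apply as such to
procedures that only name a winner. Two questions remain open: what replaces
linearity when the agenda is not reversible, and whether
Theorem~\ref{thm:continuous} holds without the semialgebraic hypothesis.

\appendix
\section{Mathematical proofs}

When an issue $e$ is under consideration, $s(G)$ and $o(G)$ denote the amounts
of voters in $G$ with $Y_e=+$ and with $Y_e=-$. Every statement about the answer
$+$ has a mirror statement about $-$, which we use freely.
Sections~\ref{ssec:suff}--\ref{ssec:tangent} apply both when all ballots are
permitted and when only the strict ones are. The number of permitted ballots is
denoted by $N$.

\subsection{Scoring methods}
\label{ssec:suff}

\begin{lemma}
\label{lem:ballots}
If \eqref{eq:linear} holds, then $\bal=\{\sgn u\mid u\in L\}$.
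\end{lemma}

\begin{proof}
For $u,v\in L$ and small $\epsilon>0$ we have
$\sgn(u+\epsilon v)=\sgn u\circ\sgn v$. So $\sgn u$ is a ballot.

Conversely, let $Y$ be a ballot. Among the coordinates where $Y$ vanishes,
choose a maximal set $D$ that is linearly independent on $L$. Each of the
$2^{|D|}$ strict sign patterns on $D$ belongs to some opinion $X$, and $Y\circ X$
is the sign of a vector of $L$. The projections of these vectors to $\R^D$ meet
every open orthant, so no hyperplane strictly separates them from the origin.
Hence some convex combination $u$ of the vectors vanishes on $D$. It then
vanishes wherever $Y$ does, and it has the sign of $Y$ elsewhere.
\end{proof}

\begin{lemma}
\label{lem:scoring}
Under \eqref{eq:spread}, formula \eqref{eq:scoring} defines a method that
satisfies \CT\ and \NT.
\end{lemma}

\begin{proof}
The decisions agree with the ballot $\sgn S(U)$, so they are consistent, and
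$F(0)=0$. Reversing a decision requires $S_e$ to change by more than $M$, which
one voter cannot do. A group as in \NT\ moves $S_e$ by at least $M$ in its own
direction, which takes it out of the interval $(-M/2,M/2]$.
\end{proof}

\subsection{Large electorates}
\label{ssec:limit}

Let $F$ be a method that satisfies \CT\ and \NT.

\begin{lemma}
\label{lem:finite}
If $F_e(U)\ge0$, $s(G)\ge M(o(G)+1)$ and $o(U+G)\ge M$, then $F_e(U+G)=+$.
\end{lemma}

\begin{proof}
Add the opponents of $G$ to $U$ one at a time. Before each of them, if the issue
is currently tied, add $M$ supporters from $G$. Each opponent thus finds the
decision $+$, and by \CT\ leaves either $+$ or a tie. We arrive at a profile $U'$
with $F_e(U')\ge0$, such that the remaining group $U+G-U'$ has at least $M$
supporters and no opponents.

The opponents in $U'$ number at least $M$. By themselves they produce the
decision $-$, by \NT\ applied to the empty electorate. Add to them the other
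voters of $U'$ one at a time. By \CT\ we meet a tied profile $U''\le U'$. The
group $U+G-U''$ has at least $M$ supporters and no opponents, so \NT\ gives the
conclusion.
\end{proof}

\begin{lemma}
\label{lem:limit}
There exist a continuous method $\Phi$ and a sequence of integers $n\to\infty$
with the following properties, and their mirror ones.
\begin{enumerate}
\item[\textup{(a)}] If $\Phi_e(U)=+$, and $U^n$ are integer profiles with
$U^n/n\to U$, then $F_e(U^n)=+$ for all large $n$ in the sequence.
\item[\textup{(b)}] If $\Phi_e(U)\ge0$, $G\ge0$ and $s(G)>M\,o(G)$, then
$\Phi_e(U+G)=+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every sequence of subsets of $\R^N$ has a subsequence that converges in the
sense of Kuratowski. Choose one along which, for all $e$, the sets
$\{U/n\mid F_e(U)\ge0\}$ and $\{U/n\mid F_e(U)\le0\}$ converge to closed sets
$A_e^+$ and $A_e^-$. This means that each point of the limit set is a limit of
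points taken from the successive sets, and that every cluster point of such a
sequence of points belongs to the limit set.

Both $A_e^+$ and $A_e^-$ contain $0$, and together they cover the nonnegative
orthant. Put $\Phi_e=+$ outside $A_e^-$, $\Phi_e=-$ outside $A_e^+$, and
$\Phi_e=0$ on their intersection. This gives (i), (ii) and (a). By (a), all the
decisions of $\Phi(U)$ occur together in some verdict of $F$, so they are
consistent. Condition (iii) is a particular case of (b).

Suppose that (b) fails, so that $U\in A_e^+$ and $U+G\in A_e^-$. Take integer
profiles with $U^n/n\to U$, $W^n/n\to U+G$ and $F_e(U^n)\ge0\ge F_e(W^n)$.
Choose $\epsilon>0$ with $s(G)>M(o(G)+\epsilon)$, and an opinion $X$ with
$X_e=-$. Let
\[
P^n=\max(U^n,W^n)+\lceil\epsilon n\rceil\,[X],
\]
where the maximum is taken coordinatewise. Then
\[
(P^n-U^n)/n\to G+\epsilon[X],\qquad (P^n-W^n)/n\to\epsilon[X],
\]
and both $s(P^n)$ and $o(P^n)$ tend to infinity. For large $n$,
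Lemma~\ref{lem:finite} applied to $U^n$ gives $F_e(P^n)=+$, whereas its mirror
applied to $W^n$ gives $F_e(P^n)=-$.
\end{proof}

\begin{lemma}
\label{lem:continuous}
Every continuous method $\Phi$ has the following properties.
\begin{enumerate}
\item[\textup{(a)}] Every verdict $\Phi(U)$ belongs to $\bal$.
\item[\textup{(b)}] If $\Phi_e(U)\ge0$ and $s(G)>0=o(G)$, then $\Phi_e(U+G)=+$.
\item[\textup{(c)}] If $s(G)=o(G)=0$, then $\Phi_e(U+G)=\Phi_e(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $X\in\ops$ and small $\epsilon>0$, conditions (ii) and (iii) give
$\Phi(U+\epsilon[X])=\Phi(U)\circ X$. This vector is consistent and has no
zeros, so it is an opinion.

(b) Let $U'$ consist of the opponents in $U$. By (i) and (iii),
$\Phi_e(U')\le0$. By (ii), the segment from $U'$ to $U$ contains a tied profile.
Apply (iii) to that profile and the group that completes it to $U+G$.

(c) Let $X$ be an opinion with $X_e=+$. If $\Phi_e(U)\ge0$, then
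$\Phi_e(U+G+\epsilon[X])=+$ by (b), and letting $\epsilon\to0$ we get
$\Phi_e(U+G)\ge0$. Together with its mirror, this shows that ties are preserved.
If $\Phi_e(U)=+$, the same argument applies to $U+\epsilon[-X]$ for small
$\epsilon$, and gives $\Phi_e(U+G+\epsilon[-X])\ge0$. The mirror of (b) then
excludes $\Phi_e(U+G)\le0$.
\end{proof}

\subsection{Differentiating the set of complete ties}
\label{ssec:tangent}

Let $\Phi$ be as in Lemma~\ref{lem:limit}, and let $Z=\{U\mid\Phi(U)=0\}$. For
each issue $e$ we consider the nonempty open convex cone
\[
K_e=\{\,G-H\mid G,H\in(0,\infty)^N,\ s(G)>M\,o(G),\ o(H)>M\,s(H)\,\}.
\]

\begin{lemma}
\label{lem:cone}
\textup{(a)} If $\Phi_e(U)=0$, $U'\ge0$ and $U'-U\in K_e$, then $\Phi_e(U')=+$.

\noindent
\textup{(b)} If $\alpha\neq0$ satisfies $\langle\alpha,k\rangle\ge0$ for all
$k\in K_e$, then $\sgn\alpha_Y=Y_e$ for all $Y$, and
\begin{equation}
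\label{eq:ratio}
|\alpha_Y|\le M\,|\alpha_{Y'}|\qquad\text{whenever }Y_e=-Y'_e\neq0.
\end{equation}
\end{lemma}

\begin{proof}
(a) Write $U+G=U'+H$. By Lemma~\ref{lem:limit}(b), the decision at this profile
is $+$. If $\Phi_e(U')\le0$, the mirror statement would make it $-$.

(b) The closure of $K_e$ contains every $G\ge0$ with $s(G)\ge M\,o(G)$, as well
as $-H$ for every $H\ge0$ with $o(H)\ge M\,s(H)$. If $Y_e=0$, it therefore
contains $\pm[Y]$, so $\alpha_Y=0$. If $Y_e=+$ and $Y'_e=-$, it contains $[Y]$,
$-[Y']$, $M[Y]+[Y']$ and $-[Y]-M[Y']$. This gives $\alpha_Y\ge0\ge\alpha_{Y'}$ and
\eqref{eq:ratio}. If one of these coordinates vanished, \eqref{eq:ratio} would
make all of them vanish.
\end{proof}

By a \df{Lipschitz graph of codimension $r$} we mean the graph of a Lipschitz
map from a nonempty open subset of an $(N-r)$-dimensional subspace of $\R^N$ to
its orthogonal complement.

\begin{lemma}
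\label{lem:tangent}
Suppose that $Z$ contains a Lipschitz graph of codimension $r$. Then there is a
subspace $L\subseteq\R^E$ of dimension at most $r$ that contains, for each
permitted ballot $Y$, a vector of sign $Y$ satisfying \eqref{eq:spread}.
\end{lemma}

\begin{proof}
By Rademacher's theorem, the graph has a point $U^0$ of differentiability. Let
$T$ be its tangent space there, which has codimension $r$. For each $k\in T$
there are profiles $U^\epsilon\in Z$ with $(U^\epsilon-U^0)/\epsilon\to k$ as
$\epsilon\downarrow0$. Since $K_e$ is an open cone, Lemma~\ref{lem:cone}(a) shows
that $k\notin K_e$.

So $T$ can be separated from $K_e$: there is $\alpha^e\neq0$ which is orthogonal
to $T$ and nonnegative on $K_e$. Put $u^Y_e=\alpha^e_Y$. By
Lemma~\ref{lem:cone}(b), $\sgn u^Y=Y$. The rows $\alpha^e$ of this matrix lie in
$T^\perp$, so its columns $u^Y$ span a space $L$ of dimension at most $r$.

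To control the spread, consider $\tilde u^Y=u^Y-u^{-Y}\in L$, which also has
sign~$Y$. If $Y_e=Y'_e\neq0$, then \eqref{eq:ratio} gives
\[
|\tilde u^Y_e|=|\alpha^e_Y|+|\alpha^e_{-Y}|
\le M|\alpha^e_{-Y'}|+M|\alpha^e_{Y'}|=M\,|\tilde u^{Y'}_e|.
\]
The same holds if $Y_e=-Y'_e\neq0$, because $\tilde u^{-Y'}=-\tilde u^{Y'}$.
It remains to rescale each coordinate of $\R^E$ so that the least nonzero
$|\tilde u^Y_e|$ equals~$1$.
\end{proof}

\subsection{Ballots with indifferences}
\label{ssec:main}

Here all ballots are permitted. Let $B\subseteq E$ be a smallest set of issues
such that the only ballot that vanishes on all of $B$ is $0$, and put $r=|B|$.
By minimality and reversal, for each $b\in B$ there is a ballot $Y^b$ that
equals $+$ at $b$ and vanishes on the rest of $B$. We write profiles as $(w,t)$,
where $t_b$ is the mass of $Y^b$ and $w$ collects the other $N-r$ masses.

\begin{lemma}
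\label{lem:graph}
For every continuous method $\Phi$ there are an open box
$W\subseteq(0,\infty)^{N-r}$ and a map $\tau:W\to(0,1)^B$ such that, for
$w\in W$, one has $\Phi(w,t)=0$ if and only if $t=\tau(w)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:continuous}(c), $\Phi_b(w,t)$ depends only on $w$ and $t_b$.
By (i)--(iii), it equals $+$ when $t_b=1$ and $w$ is small, and it equals $-$ when
$t_b=0$ and $w$ is close to $w^0=\epsilon\sum_{c\in B}[-Y^c]$. Take $\epsilon$
small, and a box $W$ close to $w^0$ where both statements hold for all $b$. For
$w\in W$, condition (ii) provides a value $t_b=\tau_b(w)\in(0,1)$ at which $b$ is
tied, and by (iii) there is no other. At $(w,\tau(w))$ the verdict vanishes on
$B$. Being a ballot, by Lemma~\ref{lem:continuous}(a), it is~$0$.
\end{proof}

\begin{lemma}
\label{lem:complete}
Let $L\subseteq\R^E$ be a subspace of dimension at most $r$ that contains a
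vector $u^Y$ of sign $Y$ for every ballot $Y$. Then $\dim L=r$ and
\eqref{eq:linear} holds. Moreover, every $v\in L$ is a nonnegative combination
of vectors $u^Y$ whose nonzero signs agree with those of $v$.
\end{lemma}

\begin{proof}
The $r$ vectors $u^{Y^b}$ are linearly independent, so $\dim L=r$. Given
$v\in L$, the vectors of $L$ whose nonzero signs agree with those of $v$ form a
pointed polyhedral cone. Each of its extreme rays spans a line which is cut out
in $L$ by the vanishing of $r-1$ coordinates. By the minimality of $r$, some
nonzero ballot $Y$ vanishes on those $r-1$ issues. Then $u^Y$ and $u^{-Y}$ lie on
that line, and one of them spans the ray. This proves the last assertion.

It follows that $\sgn v$ is either $0$ or a composition of ballots by $\circ$.
So it is a ballot, and it is an opinion if it has no zeros. Conversely, every
opinion $X$ is the sign of $u^X$.
\end{proof}

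\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is Lemma~\ref{lem:scoring}. For necessity, take $\Phi$ from
Lemma~\ref{lem:limit} and $\tau$ from Lemma~\ref{lem:graph}. By
Lemmas~\ref{lem:tangent} and~\ref{lem:complete}, it suffices to show that $\tau$
is Lipschitz.

Let $w,w'\in W$, $b\in B$ and $k=(w'-w,\,\tau(w')-\tau(w))$. By
Lemma~\ref{lem:cone}(a), $k\notin K_b$. So there is $\alpha\neq0$, nonnegative on
$K_b$, with $\langle\alpha,k\rangle\le0$. By Lemma~\ref{lem:cone}(b),
$\alpha_{Y^b}>0$, $\alpha_{Y^c}=0$ for $c\in B\setminus\{b\}$, and
$|\alpha_Y|\le M^2\alpha_{Y^b}$ for all $Y$. Therefore
\[
\tau_b(w')-\tau_b(w)\le M^2\,\|w'-w\|_1.\qedhere
\]
\end{proof}

\subsection{The behaviour of a method near a complete tie}
\label{ssec:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $U^0$, $T$, $\alpha^e$ and $u^Y$ from the proof of Lemma~\ref{lem:tangent},
before its last paragraph, as applied to the graph of $\tau$. By
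Lemma~\ref{lem:complete} the $u^Y$ form a system of intensities, and the linear
map $S(k)=\sum_Yk_Yu^Y$ has rank $r$. So its kernel is $T$.

Let $I_e$ be the span of the vectors $[Y]$ with $Y_e=0$. By the last assertion
of Lemma~\ref{lem:complete}, $S(I_e)=\{v\in L\mid v_e=0\}$. Hence $T+I_e$ is the
hyperplane $\{S_e=0\}$. Now $K_e+I_e=K_e$, and $S_e=\langle\alpha^e,\cdot\rangle$
is positive on the open cone $K_e$. It follows that $T+K_e=\{S_e>0\}$.

If $S_e(G)>0$, we can therefore write $G=k+\kappa$ with $k\in T$ and
$\kappa\in K_e$. With $U^\epsilon\in Z$ as in the proof of
Lemma~\ref{lem:tangent}, we have $U^0+\epsilon G-U^\epsilon\in K_e$ for small
$\epsilon$. So $\Phi_e(U^0+\epsilon G)=+$ by Lemma~\ref{lem:cone}(a). The case
$S_e(G)<0$ is symmetric. Fix an $\epsilon$ that serves for all issues and all the
given groups. By Lemma~\ref{lem:limit}(a), the profile $\lfloor nU^0\rfloor$ and
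the multiplier $\lfloor n\epsilon\rfloor$ have the required property for large
$n$ in the sequence.
\end{proof}

\subsection{Strict ballots on generic agendas}
\label{ssec:strict}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:strict}]
Only necessity remains to be shown. Take $\Phi$ from Lemma~\ref{lem:limit}.
Choose issues $e_0,\dots,e_r$, and name their answers so that the two excluded
patterns on them are all $+$ and all $-$. For each $i$, choose an opinion $X^i$
that equals $+$ at $e_i$ and $-$ at the other $e_j$. Let
\[
V=\Big\{\sum_i\lambda_i[X^i]\ \Big|\ \sum_i\lambda_i=0\Big\},
\]
a space of dimension $r$, and let $\pi$ be the orthogonal projection
onto~$V^\perp$.

\smallskip
\emph{Step 1: if $Y\in\bal$ and $Y_{e_i}\ge0$ for all $i$, then $Y=0$.} Any
answers to $r$ issues are consistent. If some $Y_{e_i}$ were $+$, an opinion $X$
with $+$ at the other $e_j$ would make $Y\circ X$ contain an excluded pattern. So
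$Y$ vanishes at all the $e_i$. Suppose that $Y_f\neq0$ for another issue $f$. One
of the excluded patterns on $\{f,e_1,\dots,e_r\}$ has the sign $Y_f$ at $f$. An
opinion $X$ that follows this pattern on $e_1,\dots,e_r$ leads to the same
contradiction.

\smallskip
\emph{Step 2: $\pi(Z)$ contains an open set.} Let $w\in(0,\infty)^N$ satisfy
$M\|w\|_1<1$. In the simplex of probability vectors
$\lambda=(\lambda_0,\dots,\lambda_r)$, consider the closed sets
\[
C_i=\Big\{\lambda\ \Big|\ \Phi_{e_i}\Big(w+\sum_j\lambda_j[X^j]\Big)\ge0\Big\}.
\]
They cover the simplex, because verdicts are consistent. Besides, $C_i$ misses
the facet $\lambda_i=0$, by the mirror of Lemma~\ref{lem:limit}(b) applied to the
empty electorate. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $C_i$
have a common point. By Lemma~\ref{lem:continuous}(a) and Step~1, the
corresponding profile lies in $Z$. Its projection is $\pi(w+[X^0])$, which ranges
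over an open set as $w$ varies.

\smallskip
\emph{Step 3: there is $c>0$ such that $\|\pi(U'-U)\|\ge c\,\|U'-U\|$ for all
$U,U'\in Z$.} Otherwise, some differences $k=U'-U$, once normalized, would
converge to a unit vector $v\in V$. The positive and negative parts $v^+$ and
$v^-$ are nonzero groups, formed by disjoint sets of opinions $X^j$. For each
$i$, one of them does not contain $X^i$, so it is unanimous for the answer $-$ on
$e_i$. Take $k$ with $k/\|k\|$ close enough to $v$. Then, for each $i$, one of the
groups $k^+$ and $k^-$ satisfies $o>Ms$ on issue $e_i$. Since $U$ and $U'$ are
tied on all issues, the mirror of Lemma~\ref{lem:limit}(b) gives the decision $-$
on every $e_i$ at the profile $U+k^+=U'+k^-$. This is inconsistent.

\smallskip
By Steps 2 and 3, $Z$ contains a Lipschitz graph of codimension $r$. Let $L$ be
given by Lemma~\ref{lem:tangent}. Every opinion is the sign of a vector of $L$.
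For the converse, any $r+1$ coordinates satisfy a nontrivial linear relation on
$L$. So some strict sign pattern on them, and its reverse, never occur in $L$.
They cannot belong to an opinion, so they are the two excluded patterns. Thus a
strict sign vector of $L$ contains no minimal inconsistent set, and it is an
opinion.
\end{proof}

\subsection{A nonlinear agenda with narrow ties for strict ballots}
\label{ssec:pappus}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:strict}]
Take nine linear forms $f_e$ on $\R^3$ whose great circles form a Pappus
configuration, with exactly nine antipodal pairs of triple points. Let
$\pm P,\pm Q,\pm R$ be those on one circle $h$, and let $\ell$ and $\ell'$ be the
other two circles through $P$. Rotate $h$ about $R$ by a small angle $\delta$.
This opens $\pm P$ and $\pm Q$ into small triangles.

We now close the triangles at $\pm P$ by bending $\ell$. Fix an odd function
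$\varphi$, positively homogeneous of degree one and smooth away from the origin,
with $\varphi(P)\neq0$. Let it be supported in a narrow cone around $\pm P$ that
meets none of the other six circles. Replace $f_\ell$ by $f_\ell-\eta\varphi$,
where $\eta=O(\delta)$ is chosen so that the new function vanishes at the
crossing of $h$ and $\ell'$.

For small $\delta$, the zero sets form an arrangement of pseudolines with exactly
eight of the nine concurrences. Let $\ops$ consist of the sign vectors of its
regions. This agenda is reversible. It is not linear, because the regions
determine the arrangement \citep[Thm.\,4.2.13]{om}, and Pappus's theorem forbids
it for straight lines.

Apart from the two triangles near $\pm Q$, which stay away from $\ell$, the
regions converge to the original ones as $\delta\to0$. So each region $X$
contains a unit vector $v^X$ whose distance from the original circle $\ell$ is
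bounded below independently of $\delta$. Since $\varphi$ is Lipschitz, for small
$\delta$ the quantities
\[
X_e\,\big(f_e(v+v^X)-f_e(v)\big)\qquad(v\in\R^3,\ X\in\ops)
\]
lie between two positive constants for $e=\ell$. The same holds for the other
issues, by linearity. Fix such a $\delta$, and rescale so that all these
quantities lie in $[1,M]$ for some integer $M$. Now use \eqref{eq:scoring} with
$S_e(U)=f_e(\sum_XU_Xv^X)$. The decisions agree with those of any region whose
closure contains $\sum_XU_Xv^X$, so they are consistent. Conditions \CT\ and \NT\
follow as in Lemma~\ref{lem:scoring}. By the first part of the theorem, the
agenda is not generic.
\end{proof}

\subsection{Continuous profiles}
\label{ssec:semialg}

We use three standard facts \citep[Chs.\,3, 4, 6 and 7]{vdd}. A semialgebraic
map on an open set is $C^1$ on some open box. A semialgebraic family of nonempty
sets has a semialgebraic selection. A semialgebraic set without interior points
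is nowhere dense.

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
On a linear agenda one can take $\Phi(U)=\sgn S(U)$. Conversely, let $\Phi$ be a
semialgebraic continuous method. The map $\tau$ of Lemma~\ref{lem:graph} is
semialgebraic, so we can assume that it is $C^1$. Let $T_w$ be the tangent space
of its graph over $w$. For each issue $e$, let $W_e$ be the semialgebraic set of
those $w\in W$ for which $T_w$ contains a vector $k$ with
\begin{equation}
\label{eq:bad}
Y_e\,k_Y\ge0\ \text{ for all }Y,\qquad\sum_YY_e\,k_Y=1.
\end{equation}

Suppose that $W_e$ has interior points. On some box we can then choose such a $k$
depending continuously on $w$. By Peano's theorem, this tangent vector field has
an integral curve in the graph. It joins two completely tied profiles $U$ and
$U'$ whose difference $d=U'-U$ is a positive multiple of a vector satisfying
\eqref{eq:bad}. Thus $o(d^+)=0$, $s(d^-)=0$ and $s(d^+)+o(d^-)>0$. By
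Lemma~\ref{lem:continuous}(b,c), at the profile $U+d^+=U'+d^-$ we have both
$\Phi_e\ge0$ and $\Phi_e\le0$, with at least one inequality strict. This is
impossible.

So there is a point $w\in W$ outside all the sets $W_e$. For each $e$, the space
of vectors $(Y_e\,k_Y)_{Y:\,Y_e\neq0}$ with $k\in T_w$ contains no nonzero
nonnegative vector. By Stiemke's lemma, it is orthogonal to a strictly positive
one. In other words, there is $\alpha^e\in T_w^\perp$ with $\sgn\alpha^e_Y=Y_e$
for all $Y$. The vectors $u^Y=(\alpha^e_Y)_{e\in E}$ span a space of dimension at
most $r$, and Lemma~\ref{lem:complete} shows that the agenda is linear.
\end{proof}

\end{document}
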